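\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dllite}{\textit{DL-Lite}$_{\mathcal{A}}$}
\newcommand{\mul}{\mu\mathcal{L}_A^{\mathrm{EQL}}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\dia}{\langle - \rangle}
\newcommand{\marker}{\mathsf{State}(\mathit{temp})}
\DeclareMathOperator{\adom}{adom}
\DeclareMathOperator{\ans}{ans}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\im}{im}

\title{Verification of Run-Bounded Inconsistency-Aware\\
Knowledge and Action Bases without Bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Knowledge and Action Base (KAB) couples a \dllite\ knowledge base with
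actions that update it and may import new values from external services.
Calvanese, Kharlamov, Montali, Santoso, and Zheleznyakov proved that, for
run-bounded KABs with deterministic services, verification of a first-order
$\mu$-calculus with active-domain quantification stays decidable when
inconsistent states are repaired. Their proof, however, needs equality
commitments, history preserving bisimulations, and an invariance theorem for
the latter. We give a direct proof. We number the values and discard every
state whose values do not form an initial segment. One induction shows that
this preserves all properties, and counting shows that what remains of a
run-bounded KAB is finite. The argument covers the standard and all their
inconsistency-aware semantics at once. For services of bounded arity, it gives
an algorithm exponential in the input size and the run bound.
\end{abstract}

\section{Introduction}

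Processes that take data from their environment have infinitely many states,
and verifying them is undecidable in general. \emph{Knowledge and Action Bases}
(KABs) \citep{kab} are such processes, with states described by a Description
Logic knowledge base. \citet{source} let a KAB recover from inconsistency by
means of ABox repairs \citep{repairs}. Their main theorem says that first-order
$\mu$-calculus properties, with quantification over the active domain, can be
decided over such systems when services are deterministic and the KAB is
\emph{run-bounded}, i.e., there is a bound on the number of values seen along a
run.

However, the known routes to this theorem are indirect. The original one
follows \citet{dcds}. It classifies service results by equality commitments,
keeps one successor per commitment, proves the outcome history preserving
bisimilar to the given system, and invokes an invariance theorem. Repairs can
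also be compiled away \citep{gkab}, but this leads back to the same theorem for
standard KABs. General results on systems that are invariant under renaming of
values \citep{acmas,generic} again construct an abstraction and justify it by
bisimulations that relate data values. Approaches through nominal sets either
compute with finite presentations of orbit-finite sets \citep{atoms} or pass to
the orbits of a parity game \citep{fresh}. To use them, one must also encode
the KAB and its logic in their framework.

We show that the theorem needs none of these tools. The reason is that a state
of a KAB already contains its own history: in order to keep services
deterministic, it stores every value seen so far. Hence a renaming that fixes
the values of the current state also fixes every value bound by an earlier
quantifier, and it can be used to move the new values of a successor to the
least unused numbers. We therefore compare each state only \emph{with itself},
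in the full system and in a subsystem, under one and the same valuation. No
correspondence between values has to be defined or maintained.

The ingredients have precedents. Invariance under renaming is the basis of
symmetry reduction \citep{ipdill} and of the works above. Numbering values by
first appearance is a familiar way to normalize a run (see, e.g.,
\citealp{recency}), and our subsystem is close to the prunings of
\citet{source}. Unfolding fixpoints into infinite disjunctions is standard, and
is used in this area by \citet{dcds}. Our induction follows the test for
elementary substructures of \citet{tv}. Our contribution is to observe that
this test applies directly to KABs and replaces the bisimulation argument.

Complete proofs are given in the appendix. The only result about knowledge
bases that they import is that reasoning over a single \dllite\ knowledge base
takes at most exponential time.

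\section{Preliminaries}

We identify the countably infinite set of \emph{values}, which are standard
names, with $\C=\{1,2,\dots\}$, and write $[k]=\{1,\dots,k\}$. We choose the
numbering so that the finitely many \emph{distinguished constants} form the set
$\C_0=[c]$, with $c\geq 1$. KABs and properties mention only values in $\C_0$,
and $\C_0$ counts towards the size of a KAB.

\subsection{\dllite\ Knowledge Bases}

A \emph{knowledge base} is a pair $(T,A)$. The \dllite\ TBox $T$ is a finite
set of positive inclusions, negative inclusions, and functionality assertions,
and mentions no values. The ABox $A$ is a finite set of facts $N(d)$ and
$P(d,d')$, and $\adom(A)$ is the set of values in it. We call $A$
\emph{consistent} if $(T,A)$ has a model.

\smallskip\noindent\textbf{Queries.}
An \emph{ECQ} is built with $\neg$, $\wedge$, and $\exists$ from atoms $[q]$,
where $q$ is a union of conjunctive queries. A closed atom $[q]$ is \emph{true
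in} $A$ if $q$ holds in all models of $(T,A)$. Quantifiers outside the brackets
range over $\adom(A)$. We write $\ans(Q,A)$ for the set of substitutions of the
free variables of $Q$ by values in $\adom(A)$ that make $Q$ true. Consistency
and truth of closed ECQs are decidable in time at most exponential in the total
size of $T$, $A$, and the query \citep{linking,eql}.

\subsection{Knowledge and Action Bases}

A \emph{KAB} $\K=(T,A_0,\Gamma,\Pi)$ has a TBox $T$, a consistent ABox $A_0$, a
finite set $\Gamma$ of actions, and a finite set $\Pi$ of rules. An
\emph{action} $\gamma$ has parameters and finitely many \emph{effects}
$Q_i\rightsquigarrow E_i$. Here $Q_i$ is an ECQ and $E_i$ is a finite set of
facts. The terms in $E_i$ are distinguished constants, parameters, free
variables of $Q_i$, and \emph{service calls} $f(\vec{x})$ with arguments of
these three kinds. (We do not need the usual restriction of $Q_i$ to the form
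$[q_i^+]\wedge Q_i^-$.) A \emph{rule} $Q\mapsto\gamma$ pairs an action with an
ECQ whose free variables are the parameters of the action.

\begin{example}\label{ex:run}
Let $T=\{\mathsf{Author}\sqsubseteq\neg\mathsf{Referee}\}$ and
$A_0=\{\mathsf{Author}(1)\}$. There is one action, always enabled, with the
effect
\[
[\mathsf{Author}(x)]\rightsquigarrow
\{\mathsf{Author}(x),\mathsf{Referee}(f(x))\}.
\]
It produces an inconsistent ABox exactly when $f(1)$ returns $1$.
\end{example}

\section{Standard and Repair Semantics for KABs}\label{sec:sem}

We recall the execution semantics of \citet{source}. A \emph{state} is a pair
$\tup{A,m}$ of an ABox and a finite map $m$ from ground service calls to
values. The initial state is $s_0=\tup{A_0,\emptyset}$. Given a state
$\tup{A,m}$, choose a rule $Q\mapsto\gamma$ and $\sigma\in\ans(Q,A)$, and put
\[
E=\bigcup_{Q_i\rightsquigarrow E_i\text{ in }\gamma}\;
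  \bigcup_{\rho\in\ans(Q_i\sigma,A)}E_i\sigma\rho .
\]
Choose also a map $\theta$ from the calls occurring in $E$ to $\C$ that agrees
with $m$ where both are defined; this makes services \emph{deterministic}. We
then say that there is an \emph{execution} from $\tup{A,m}$ to
$\tup{E\theta,m\cup\theta}$. The six semantics below turn executions into a
transition relation $\Rightarrow$.

\smallskip\noindent\textbf{Standard semantics.}
The transitions are the executions that end in a consistent ABox.

\smallskip\noindent\textbf{Bold and certain repair semantics.}
A \emph{b-repair} of $A$ is a maximal consistent subset of $A$, and the
\emph{c-repair} is the intersection of all b-repairs. A reserved fact
$\marker$, with $\mathit{temp}\in\C_0$, marks the states that await repair.
From an unmarked state, a transition performs any execution and adds the
marker. From a marked state $\tup{A\uplus\{\marker\},m}$, a \emph{repair step}
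leads to $\tup{A',m}$, where $A'$ is any b-repair (resp.\ the c-repair) of $A$.

\smallskip\noindent\textbf{Extended bold and certain repair semantics.}
Each negative inclusion or functionality assertion has a label $d\in\C_0$. The
repair step now also adds the reserved fact $\mathsf{Viol}(d)$ if $A$
\emph{violates} the assertion, i.e., if $A$ is inconsistent with that assertion
together with the positive inclusions of $T$.\footnote{The formal definition in
\citep{source} tests $A'$, although $A$ is evidently intended. Our proofs apply
to both readings.}

\smallskip\noindent\textbf{Inconsistency-tolerant semantics.}
All executions are transitions. In rules, effects, and properties, a closed
atom $[q]$ now counts as true in $A$ if $(T,A')$ entails $q$ for every b-repair
$A'$ of $A$.

\smallskip
Fix one of these semantics. The \emph{transition system} $\Upsilon$ of $\K$
consists of the states reachable from $s_0$, with the relation $\Rightarrow$. A
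\emph{run} is a finite or infinite path from $s_0$. We call $\K$
\emph{run-bounded}, with bound $b$, if the ABoxes of each run together contain
fewer than $b$ values.

\begin{example}\label{ex:ts}
Under the bold repair semantics, the initial state of Example~\ref{ex:run} has
one successor for each result $d\in\C$ of $f(1)$. The successor with $d=1$ has
two repairs. No other call is ever issued, so the KAB is run-bounded, although
$\Upsilon$ is infinite.
\end{example}

\section{Verification of Run-Bounded KABs}

\noindent\textbf{Verification formalism.}
The formulae of $\mul$ are
\[
\Phi ::= Q \mid \neg\Phi \mid \Phi_1\wedge\Phi_2 \mid \exists x.\Phi
 \mid \dia\Phi \mid Z \mid \mu Z.\Phi ,
\]
where $Q$ is an ECQ and $Z$ occurs in the body of $\mu Z.\Phi$ only under an
even number of negations. A formula is evaluated at a state $s=\tup{A,m}$ under
a valuation $v$ of the individual variables, with predicate variables denoting
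sets of states. A query $Q$ holds if $Qv$ is true in $A$. The formula
$\exists x.\Phi$ holds if $\Phi$ holds under $v[x/d]$ for some $d\in\adom(A)$,
and $\dia\Phi$ holds if $\Phi$ holds under $v$ at some successor of $s$.
Finally, $\mu Z.\Phi$ denotes the least fixpoint of the monotone operator on
sets of states that $\Phi$ defines under $v$. If $\Phi$ has no free predicate
variables, we write $\Upsilon,s,v\models\Phi$. For closed $\Phi$, we write
$\Upsilon\models\Phi$ if it holds at $s_0$.

\smallskip\noindent\textbf{Decidability of verification.}
We prove the following.

\begin{theorem}\label{thm:main}
Under each semantics of Section~\ref{sec:sem}, given a KAB $\K$ that is
run-bounded under that semantics and a closed $\mul$ formula $\Phi$, it is
decidable whether $\Upsilon\models\Phi$. The problem reduces to model checking
a propositional $\mu$-calculus formula over a finite system, and the algorithm
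need not be told the bound $b$. If the arity of services is bounded by a
constant, it runs in time $2^{\mathrm{poly}(|\K|+|\Phi|+b)}$.
\end{theorem}

This contains Theorems~3.3, 4.3, 5.2, and~F.2 of \citet{source}. Under the
repair semantics they use the logic $\mu\mathcal{L}_A^{\mathrm{IT}}$, a
fragment of $\mul$ in which modalities come in pairs. The last sentence gives
their exponential bound in the size of the initial state and $b$.

\smallskip\noindent\textbf{Compact transition system.}
Let $\val(s)$ consist of $\C_0$ and all values that occur in the state $s$, in
its ABox or as arguments or results in its map. Call $s$ \emph{compact} if
$\val(s)=[k]$ for some $k$. In particular, $s_0$ is compact. Let $\Theta$ be
the part of $\Upsilon$ that remains reachable from $s_0$ once all non-compact
states are deleted.

\begin{theorem}\label{thm:compact}
For every KAB, each semantics of Section~\ref{sec:sem}, and every closed $\mul$
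formula $\Phi$, we have $\Upsilon\models\Phi$ iff $\Theta\models\Phi$.
\end{theorem}

The only danger in deleting states is to lose all witnesses of a formula
$\dia\Psi$ at a compact state $s$. But a witness contains all the values of
$s$, so it can be made compact by renumbering its other values. This moves
neither $s$ nor any value that $\Psi$ can refer to, so the result is again a
witness. Theorem~\ref{thm:main} follows because, for a run-bounded KAB, all
states of $\Theta$ are built from the values $1,\dots,b+c$.

\begin{example}
In Example~\ref{ex:ts}, let $\C_0=[3]$, where $2$ is $\mathit{temp}$ and $3$
labels the TBox assertion. Among the successors of $s_0$, the system $\Theta$
keeps the four with $d\leq 4$.
\end{example}

\section{Conclusion}

Verification of run-bounded KABs rests on two facts: a state contains all
values seen on the way to it, and renaming values preserves the system. The
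proof therefore applies to any other computable repair policy that commutes
with renaming and introduces no values beyond $\C_0$. We have not revisited
sufficient conditions for run-boundedness, such as weak acyclicity
\citep{source}, which are independent of the argument. The first fact fails for
systems that forget values, so our proof does not replace the results on
state-bounded systems of \citet{generic}.

\appendix

\section{Histories and Renamings}

Fix a KAB $\K$ and any of the six semantics.

\begin{lemma}\label{lem:history}
For every run $s_0\Rightarrow\dots\Rightarrow s_i$, with $s_j=\tup{A_j,m_j}$,
\[
\val(s_i)\;=\;\C_0\cup\im(m_i)\;=\;\C_0\cup\bigcup_{j\leq i}\adom(A_j).
\]
In particular, $\val(s)\subseteq\val(t)$ whenever $s\Rightarrow t$ in
$\Upsilon$.
\end{lemma}

\begin{proof}
For $i=0$ all three sets equal $\C_0$. Assume the claim for $i$, and let $R$ be
the image of the map $\theta$ used in the next step, with $R=\emptyset$ for a
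repair step. Every value in $s_{i+1}$ is a distinguished constant, comes from
$s_i$, or lies in $R$. Moreover, $\im(m_{i+1})=\im(m_i)\cup R$ and
$R\subseteq\adom(A_{i+1})$. Hence for $i+1$ all three sets equal
$\val(s_i)\cup R$.
\end{proof}

A \emph{renaming} is a permutation $\pi$ of $\C$ that fixes each element of
$\C_0$. It acts on ABoxes, queries, valuations, and states by replacing every
value $d$ with $\pi(d)$. In a map, it replaces both arguments and results. A
\emph{modal formula} is built from ECQs with constants in $\C_0$ by $\neg$,
$\wedge$, $\exists$, $\dia$, and disjunctions of arbitrary sets of formulae.

\begin{lemma}\label{lem:rename}
Every renaming $\pi$ permutes the states of $\Upsilon$, and $s\Rightarrow t$
iff $\pi s\Rightarrow\pi t$. For every modal formula $\varphi$, we have
$\Upsilon,s,v\models\varphi$ iff $\Upsilon,\pi s,\pi v\models\varphi$.
\end{lemma}

\begin{proof}
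Since $T$ mentions no values, $\pi$ carries the models of $(T,A)$ onto those of
$(T,\pi A)$, and likewise for subsets of $T$. So $\pi$ preserves consistency,
violations, and entailment. It also preserves inclusions and intersections of
ABoxes, hence b-repairs and c-repairs. As $\adom(\pi A)=\pi\adom(A)$, it
follows that a closed ECQ $Q$ is true in $A$ iff $\pi Q$ is true in $\pi A$,
under either reading of the atoms.

Now $\pi$ fixes $\K$, the marker, and the labels. It therefore turns an
execution that uses $\sigma$ and $\theta$ into one that uses $\pi\sigma$ and
$\pi\theta$, and a transition into a transition. The same holds for $\pi^{-1}$,
and $\pi s_0=s_0$, which proves the first claim. The second follows because the
semantics of modal formulae refers only to truth of queries, active domains,
and transitions.
\end{proof}

\section{Compact Transition Systems}

\subsection{Proof of Theorem~\ref{thm:compact}}

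We first remove the fixpoints. Assume that distinct binders in $\Phi$ bind
distinct variables. Working from the inside out, replace each $\mu Z.\Psi$ by
$\Psi_{\omega_1}$, where for ordinals $\alpha$
\[
\Psi_\alpha=\bigvee_{\beta<\alpha}\Psi[Z/\Psi_\beta].
\]
No variable is captured, since the free variables of $\Psi_\beta$ are free in
$\mu Z.\Psi$. Thus $\Psi_\alpha$ denotes the $\alpha$-th stage of the fixpoint
iteration, in any system and under any valuations. The stages increase, so over
a countable set of states they reach the least fixpoint before the first
uncountable ordinal $\omega_1$. Hence $\Phi$ is equivalent to one and the same
modal formula over $\Upsilon$ and over $\Theta$.

It now suffices to prove the following for every modal formula $\varphi$, every
state $s$ of $\Theta$, and every valuation $v$ with values in $\val(s)$:
\begin{equation}\label{eq:claim}
\Upsilon,s,v\models\varphi\quad\text{iff}\quad\Theta,s,v\models\varphi.
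\end{equation}
The theorem is the case $s=s_0$, with $v$ constantly $1$.

We use induction on $\varphi$. Queries depend only on $s$ and $v$, and the
Boolean cases, including infinite disjunctions, are immediate. For
$\exists x.\psi$, both sides range over the same values $d$. These lie in
$\val(s)$, so the induction hypothesis applies to $v[x/d]$.

Let $\varphi=\dia\psi$. By Lemma~\ref{lem:history}, the induction hypothesis
applies to $v$ at every successor of $s$ in $\Theta$. This gives the
implication from right to left. Conversely, suppose that $s\Rightarrow t$ and
$\Upsilon,t,v\models\psi$. We have $\val(s)=[k]\subseteq\val(t)$ for some $k$.
Choose a renaming $\pi$ that fixes each element of $[k]$ and maps
$\val(t)\setminus[k]$ onto $\{k+1,\dots,|\val(t)|\}$. Then $\pi s=s$ and
$\pi v=v$, so Lemma~\ref{lem:rename} yields
\[
s\Rightarrow\pi t\qquad\text{and}\qquad\Upsilon,\pi t,v\models\psi.
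\]
Since $\pi t$ is compact, it is a successor of $s$ in $\Theta$. The induction
hypothesis gives $\Theta,\pi t,v\models\psi$, which proves~\eqref{eq:claim}.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Finiteness.}
Put $n=b+c$. By Lemma~\ref{lem:history}, every state $s$ of $\Upsilon$ has
$|\val(s)|\leq n$, so every state of $\Theta$ has $\val(s)\subseteq[n]$. Let
$\K$ use $p$ concept and role names, counting $\mathsf{State}$ and
$\mathsf{Viol}$, and $g$ services of arity at most $r$. Over $[n]$ there are at
most $pn^2$ facts and $gn^r$ calls. Hence $\Theta$ has at most
\[
M=2^{pn^2}(n+1)^{gn^r}
\]
states.

\smallskip\noindent\textbf{Construction.}
The successors in $\Theta$ of a state $s$ with $\val(s)=[k]$ are computable.
For executions, enumerate the rules and substitutions $\sigma$, and compute
$E$. If $E$ contains $\ell$ calls, a compact successor has all its values in
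$[k+\ell]$. So try each $\theta$ with image in $[k+\ell]$, and keep the
outcomes that are compact and allowed by the semantics. For repair steps, and
for inconsistency-tolerant queries, find the repairs by testing all subsets of
the ABox for consistency. A breadth-first search from $s_0$ thus constructs
$\Theta$ and halts, without using $b$.

\smallskip\noindent\textbf{Model checking.}
Let $n'\leq n$ be the maximum of $|\val(s)|$ over $\Theta$. In $\Phi$, replace
each subformula $\exists x.\Psi$ outside the queries by
$\bigvee_{d\in[n']}(\mathit{live}_d\wedge\Psi[x/d])$, where the proposition
$\mathit{live}_d$ holds at the states whose ABox mentions $d$. All queries are
now closed, and we treat them as propositions, evaluated state by state. The
result is a propositional $\mu$-calculus formula equivalent to $\Phi$ over the
finite system $\Theta$. We evaluate it by fixpoint iteration. By
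Theorem~\ref{thm:compact}, this decides whether $\Upsilon\models\Phi$.

\smallskip\noindent\textbf{Complexity.}
At each of the at most $M$ states, we try at most $n^{|\K|}$ substitutions per
query of $\K$, at most $(n+gn^r)^{gn^r}$ maps $\theta$ per set $E$, and at most
$2^{pn^2}$ subsets of the ABox. Each consistency test or query evaluation takes
at most exponential time. The propositional formula has size
$(2n)^{O(|\Phi|)}$ and at most $|\Phi|$ nested fixpoints, so its evaluation
takes time polynomial in its size and $(M+1)^{|\Phi|}$. For bounded $r$, the
total is $2^{\mathrm{poly}(|\K|+|\Phi|+b)}$.
\qed

\end{document}
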